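# Strong duality and the exact duality gap for linear optimization over real flag manifolds with few side constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen, Nguyen and Sheu characterized, by their *Property J*, the failure of strong duality in minimizing a quadratic form over the unit sphere under two homogeneous quadratic inequalities. That problem is a linear program over the rank-one projectors. We extend the characterization to every real flag manifold $M$ in its standard embedding, with at most $d+1$ linear equalities or inequalities, where $d$ is a root multiplicity of $M$. This allows two constraints on real symmetric matrices with prescribed eigenvalues and on $SO(n)$, three on Hermitian matrices with prescribed eigenvalues, and $n-p+1$ on the Stiefel manifold of $n\times p$ matrices, $n>p$. Without the Slater condition, the SDP relaxation is always tight. With it, there is a gap exactly when an optimal multiplier has a generalized Property J. In that case we determine the optimal value from the sublevel sets of one explicit function of the multipliers. For the original problem with $n\ge3$, the gap is at most the smallest positive eigenvalue of the dual slack matrix, and this bound is sharp.

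**Keywords** Strong duality · SDP relaxation · Duality gap · Stiefel manifold · Flag manifold · Joint numerical range

**Mathematics Subject Classification** 90C20 · 90C22 · 90C26 · 90C46 · 15A60

## 1 Introduction

Many nonconvex problems ask for the minimum of a linear function over a compact set $M$ of matrices, subject to a few linear constraints:

$$
(\mathrm P)\qquad
\begin{aligned}
v(\mathrm P)=\min\ & f(X)=Q_0\bullet X\\
\text{s.t. }\ & g_i(X)=Q_i\bullet X-\delta_i\le(=)\,0,\quad i=1,\dots,m,\\
& X\in M .
\end{aligned}
$$

Each constraint may be an inequality or an equality, and an infeasible problem has value $+\infty$. Replacing $M$ by $\operatorname{conv}M$ gives the relaxation (SP). It is *tight* if $v(\mathrm P)=v(\mathrm{SP})$.

For $M=\{xx^T:\|x\|=1\}$ and two inequalities, (P) is the problem of Nguyen, Nguyen and Sheu [16]. Their main theorem states that, under the Slater condition, (SP) is tight if and only if their Property J fails. They leave open how to solve (P), or estimate the gap, when Property J holds.

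We study the following larger class of sets. Let $\mathfrak g$ be a Lie algebra of real matrices that is closed under transposition. Let $V$ be its subspace of symmetric matrices, with $\bullet$ a positive multiple of the trace inner product. The maps $X\mapsto e^YXe^{-Y}$, with $Y\in\mathfrak g$ skew-symmetric, generate a compact connected group $K$ of isometries of $V$. We take $M$ to be an orbit $KC$ other than a point. Such orbits are called *real flag manifolds*. Their convex hulls are spectrahedra [13], so (SP) is an SDP. Each has a multiplicity $d(M)\ge1$, defined in Sect. 2. Examples are:

- real symmetric matrices with prescribed eigenvalues, including the projectors of any fixed rank: $d(M)=1$;
- Hermitian matrices with prescribed eigenvalues: $d(M)=2$;
- the Stiefel manifold $\{X\in\mathbb R^{n\times p}:X^TX=I\}$, $n>p$: $d(M)=n-p$;
- the rotation group $SO(n)$: $d(M)=1$;
- products of these sets, for which $d(M)$ is the least multiplicity of a factor.

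Except in Example 4, we assume throughout that

$$
m\le d(M)+1. \tag{1}
$$

The necessary and sufficient tests of this kind that we know of concern rank-one matrices. The first was given by Ai and Zhang [3] for the CDT problem, and it was extended in [10, 16]. The most general is that of Ai, Liang and Yuan [2], for three real or four complex homogeneous constraints, none of which has to be a sphere.

For other sets $M$ there are sufficient conditions. Song and Xia [18] prove tightness on the Stiefel manifold for $m\le n-p$, and show that it can fail for $m=n-p+1$. Ramachandran, Shu and Wang [17] treat one constraint on $SO(n)$. Chandrasekaran et al. [9] obtain tightness on orbits under a noncrossing hypothesis on the span of the data.

Under (1), we prove the following.

- If the Slater condition fails, (SP) is tight (Proposition 1).
- If it holds, any single optimal multiplier decides whether (SP) is tight (Theorem 1). For rank-one projectors this is the test of [16], and of [2] with a sphere constraint. The extension is to all the other orbits.
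- If there is a gap, $v(\mathrm P)$ has an exact description in terms of the multipliers (Theorem 2). Corollaries 1 and 2 give a bound on the gap and, for prescribed eigenvalues, a min–max formula. Both apply to the problem of [16].

Two difficulties are absent on the sphere. There is no rank-one decomposition to work with. Moreover, the minimizers of the Lagrangian can form a product of several manifolds, and ranks alone then do not decide tightness (Example 2). We show that a gap occurs only when one factor is a round sphere that dominates all the others.

Our main tool, moving an ellipsoid continuously until it flattens, comes from Au-Yeung and Tsing [4]. The topological half of Theorem 2 was suggested by the certificates for quadratic systems of Agrachev and Lerario [1] and of Blekherman and Dunbar [7]. There, a noncontractible loop of matrices with one negative eigenvalue proves infeasibility.

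## 2 (P) with no Slater point

We first recall the structure of the orbits. Fix a maximal commuting subspace $\mathfrak a\subset V$. Let $R\subset\mathfrak a$ be the system of indivisible restricted roots, with simple roots $\Delta$, reflections $s_\alpha$ and Weyl group $W$. Put $\mathfrak a_+=\{H\in\mathfrak a:\alpha\bullet H\ge0\ \forall\alpha\in\Delta\}$. Two distinct simple roots are *neighbors* if they are not orthogonal. For real symmetric matrices, $\mathfrak a$ consists of the diagonal matrices, $\Delta=\{e_j-e_{j+1}\}$, and $W$ permutes the diagonal entries.

We use the following standard facts. See [12, Chs. VI–VII] for the structure theory, [14] for the inequality in (F1) and for (F5), [6] for the maximizers in (F4), and [11] for (F6).

**(F1)** Each orbit $KA$ meets $\mathfrak a_+$ in exactly one point $A^+$, and $KA\cap\mathfrak a=WA^+$. Moreover $A\bullet X\le A^+\bullet X^+$, and hence $\|A^+-X^+\|\le\|A-X\|$.

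**(F2)** There is an orthogonal decomposition $V=\mathfrak a\oplus\bigoplus V_\alpha$, with one summand for each pair $\pm\alpha\in R$. Here $V_\alpha$ includes the space of $2\alpha$ if that is a restricted root. The numbers $d_\alpha=\dim V_\alpha$ are positive. Put $E_\alpha=\mathbb R\alpha\oplus V_\alpha$. For $H\in\mathfrak a$, the orbit $KH$ contains the sphere

$$
S_\alpha(H)=\tfrac12(H+s_\alpha H)+\{e\in E_\alpha:\|e\|=\tfrac12\|H-s_\alpha H\|\}.
$$

The pointwise stabilizer $K_0$ of $\mathfrak a$ preserves these spheres.

**(F3)** For $I\subset\Delta$, the centralizer of $\mathfrak a\cap I^\perp$ in $\mathfrak g$ is a Lie algebra of the same kind. Its simple roots are $I$, with the same spaces $V_\alpha$, and it gives a connected group $K_I\subset K$. Let $I_1,\dots,I_l$ be the connected components of $I$ under the neighbor relation, and let $C_j$ be the projection of $C\in\mathfrak a$ on $\operatorname{span}I_j$. With $C_0=C-\sum_{j=1}^l C_j$,

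$$
K_IC=C_0+K_{I_1}C_1+\dots+K_{I_l}C_l. \tag{2}
$$

If $I_j=\{\alpha\}$, then $K_{I_j}C_j=S_\alpha(C_j)$.

**(F4)** Let $Z,C\in\mathfrak a_+$ and $I=\{\alpha\in\Delta:\alpha\bullet Z=0\}$. The maximizers of $Z\bullet X$ on $KC$ form the set $K_IC$. The stabilizer of $Z$ in $K$ is $K_IK_0$.

**(F5)** For $C\in\mathfrak a$, $\operatorname{conv}(KC)=K\operatorname{conv}(WC)$.

**(F6)** The inclusion into an orbit of the set of maximizers of a linear function is injective in homology with coefficients in $\mathbb Z_2$.

From now on $M=KC$ with $C\in\mathfrak a_+$, and

$$
d(M)=\min\{d_\alpha:\alpha\in\Delta,\ \alpha\bullet C>0\}.
$$

In the next three lemmas, $h:V\to\mathbb R^m$ is affine with linear part $T$. Consider a sphere $S=X_0+\{e\in E:\|e\|=r\}$, where $E$ is a subspace of dimension at least $m$. We say that $S$ *encloses* $p$ if $p\in h(\operatorname{conv}S)\setminus h(S)$.

**Lemma 1** *The sphere $S$ encloses $p$ if and only if $T|_E$ is bijective and $\|(T|_E)^{-1}(h(X_0)-p)\|<r$. The set of $k$ for which $kS$ encloses $p$ is open and closed in $\{k\in K:p\notin h(kS)\}$.*

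**Proof** If $T|_E$ has a kernel, any point of $\operatorname{conv}S$ can be moved along the kernel to $S$, so $S$ encloses nothing. Otherwise $T|_E$ is bijective, and the first assertion is clear. This description shows that enclosing is an open condition on $k$. On the stated set, enclosing is equivalent to $p\in h(\operatorname{conv}kS)$, which is a closed condition. □

For classical matrix groups, convexity results like part (b) below are found in [4, 8, 15, 17]. We give a proof because we need the statement for every factor in (2).

**Lemma 2**

(a) *Let $\alpha\in R$ with $d_\alpha\ge m-1$, and suppose that some root $\beta$ is neither parallel nor orthogonal to $\alpha$. Then $h(\operatorname{conv}kS_\alpha(H))\subset h(KH)$ for all $H\in\mathfrak a$ and $k\in K$.*

(b) *If $\Delta$ is connected, $|\Delta|\ge2$, and (1) holds, then $h(M)$ is convex.*

**Proof** (a) Suppose that $p$ lies in the first set but not in the second. Since $K$ is connected, Lemma 1 shows that $k'S_\alpha(H)$ encloses $p$ for every $k'\in K$.

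Let $A$ be the gradient of the first component of $h$. The root $\gamma=s_\beta\alpha$ is not parallel to $\alpha$, and $s_\alpha=s_\beta s_\gamma s_\beta$. Therefore

$$
S_\beta(A^+)\cup S_\gamma(s_\beta A^+)\cup S_\beta(s_\gamma s_\beta A^+)
$$

is a connected subset of $KA\cap V_\alpha^\perp$ containing $A^+$ and $s_\alpha A^+$. The function $X\mapsto\alpha\bullet X$ has opposite values at these two points, so it vanishes somewhere on this set. Thus $A\perp k'E_\alpha$ for some $k'\in K$. Then $T$ is not surjective on $k'E_\alpha$, contradicting Lemma 1.

(b) Let $\Pi=\operatorname{conv}(WC)$ and $H'\in\Pi$. By (F5), it suffices to prove $h(KH')\subset h(M)$. The points $H\in\Pi$ with $h(KH')\subset h(KH)$ form a nonempty compact $W$-invariant set. Choose one of largest norm. If $H\in WC$, we are done.

Otherwise $H$ lies in the relative interior of a face of $\Pi$ of positive dimension. After applying an element of $W$, this face is $\operatorname{conv}(W_IC)$, where $W_I$ is the Weyl group of some $I\subset\Delta$. Since the face is not a point, some $\alpha\in I$ has $\alpha\bullet C>0$. The face is then parallel to $\alpha$, and $d_\alpha\ge m-1$.

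Take a small $t\ne0$ with $t\,(\alpha\bullet H)\ge0$. The point $H''=H+t\alpha$ lies in $\Pi$ and has larger norm than $H$. Also $H\in[H'',s_\alpha H'']$, so (a) gives $h(KH)\subset h(KH'')$. This contradicts the choice of $H$. □

**Lemma 3** *Assume (1). Let $F=K_IC$ and $p\in\operatorname{conv}h(F)$. Then $p\notin h(F)$ if and only if $I$ has a component $\{\alpha\}$ with $\alpha\bullet C>0$ and the following property: writing (2) as $F=F_0+S$, where $S$ is the summand of $\alpha$, every sphere $X+S$ with $X\in F_0$ encloses $p$.*

*Consequently, every ray starting in $\operatorname{conv}h(F)$ meets $h(F)$.*

**Proof** The condition is sufficient because the spheres $X+S$ cover $F$.

For necessity, put $Y_j=T(K_{I_j}C_j)$ and $D_j=\operatorname{conv}Y_j$. Each $Y_j$ is connected. By Lemmas 1 and 2(b), either $Y_j=D_j$, or $I_j=\{\alpha\}$ with $\alpha\bullet C>0$ and $Y_j$ is the boundary of the $m$-dimensional ellipsoid $D_j$.

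Let $q=p-h(C_0)$, and choose a minimal set $J$ with

$$
q\in\sum_{j\in J}D_j+\sum_{j\notin J}Y_j .
$$

It is nonempty because $p\notin h(F)$. Fix $j\in J$, and let $N$ be the sum of the other $l-1$ terms. The connected set $q-N$ meets $D_j$, and by minimality it misses $Y_j$. Hence $Y_j\neq D_j$, so $Y_j=\partial D_j$ and $q-N\subset\operatorname{int}D_j$. Since $N\supset\sum_{i\ne j}Y_i$, the component $I_j$ has the required property.

In particular, every point of $\operatorname{conv}h(F)\setminus h(F)$ is interior to $\operatorname{conv}h(F)$ in $\mathbb R^m$. The last point of a ray in $\operatorname{conv}h(F)$ therefore belongs to $h(F)$. □

Replacing $h$ by $h\circ k$ and using (F4), we may apply Lemma 3 to the minimizers of any affine function on $M$.

Write $g=(g_1,\dots,g_m)$, and let $\Lambda$ be the cone of $\mu\in\mathbb R^m$ with $\mu_i\ge0$ for each inequality constraint. The *Slater condition* means that no nonzero $\lambda\in\Lambda$ satisfies $\lambda^Tg\ge0$ on $M$.

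When all constraints are inequalities, this is equivalent to the existence of $X\in M$ with $g(X)<0$, as in [16]. Such a point clearly implies the condition. Conversely, separation gives such a point in $\operatorname{conv}M$, and the ray in direction $-(1,\dots,1)$ then gives one in $M$.

**Proposition 1** *If (1) holds and the Slater condition fails, then (SP) is tight.*

**Proof** We may assume that (SP) is feasible. Let $\hat X$ be optimal for it. Take $0\ne\lambda\in\Lambda$ with $\lambda^Tg\ge0$ on $M$. Then $\lambda^Tg(\hat X)=0$, so $\hat X\in\operatorname{conv}F$, where $F=\{X\in M:\lambda^Tg(X)=0\}$ is the set of minimizers of $\lambda^Tg$.

Choose $j$ with $\lambda_j\ne0$, and apply Lemma 3 to $h=(f,(g_i)_{i\ne j})$. The ray from $h(\hat X)$ along which only the first coordinate decreases gives $X\in F$ with $f(X)\le f(\hat X)$ and $g_i(X)=g_i(\hat X)$ for $i\ne j$. Since $\lambda^Tg$ vanishes at both points, also $g_j(X)=g_j(\hat X)$. Thus $X$ is feasible for (P). □

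## 3 (P) with the Slater condition

In this section the Slater condition holds. Put

$$
Q(\mu)=Q_0+\sum_i\mu_iQ_i,\qquad Z(\mu)=-Q(\mu),\qquad L(X,\mu)=f(X)+\mu^Tg(X).
$$

By (F1), the Lagrangian dual is

$$
(\mathrm{SD})\qquad \nu^*=\max_{\mu\in\Lambda}\varphi(\mu),\qquad
\varphi(\mu)=\min_{X\in M}L(X,\mu)=-Z(\mu)^+\bullet C-\mu^T\delta .
$$

The maximum is attained, because the Slater condition gives $\varphi(\mu)\le\max_Mf-\varepsilon\|\mu\|$ on $\Lambda$ for some $\varepsilon>0$. By the minimax theorem, $\nu^*=v(\mathrm{SP})$. Thus tightness and strong duality are the same.

Let $\mu^*$ be optimal for (SD), and let $F$ be the set of minimizers of $L(\cdot,\mu^*)$ on $M$. Fix $k^*\in K$ with $Z(\mu^*)=k^*Z(\mu^*)^+$. By (F4), $F=k^*K_IC$, where $I$ consists of the simple roots orthogonal to $Z(\mu^*)^+$. If $\{\alpha\}$ is a component of $I$, then (2) gives

$$
F=F_0+\{e\in E:\|e\|=r\},\qquad E=k^*E_\alpha,\quad r=\tfrac12\|C-s_\alpha C\|. \tag{3}
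$$

**Definition 1** The multiplier $\mu^*$ has *Property J* if there is $\alpha\in\Delta$, with $\alpha\bullet C>0$ and $d_\alpha=m-1$, such that:

1. $\mu_i^*>0$ for every inequality constraint;
2. $\alpha\bullet Z(\mu^*)^+=0$, and $\beta\bullet Z(\mu^*)^+>0$ for every neighbor $\beta$ of $\alpha$;
3. in (3), the linear part of $g$ restricts to a bijection $G:E\to\mathbb R^m$, and $\|G^{-1}g(X)\|<r$ for all $X\in F_0$.

For projectors, Stiefel manifolds and $SO(n)$, only one simple root has $\alpha\bullet C>0$. Then $F_0$ is a point, and Condition 3 is checked by solving one $m\times m$ linear system.

**Theorem 1** *Assume (1) and the Slater condition, and let $\mu^*$ be any optimal solution of (SD). Then (SP) is tight if and only if $\mu^*$ fails Property J. If $\mu^*$ has Property J, it is the only optimal solution of (SD).*

Suppose now that Property J holds with the root $\alpha$. Replace $C$ by $s_\alpha C$ in the dual function:

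$$
\psi(\mu)=-Z(\mu)^+\bullet s_\alpha C-\mu^T\delta .
$$

We have $\psi\ge\varphi$, with equality exactly where $\alpha\bullet Z(\mu)^+=0$. In particular $\psi(\mu^*)=\nu^*$. For $\nu>\nu^*$, let $B(\nu)$ be the connected component of $\{\mu\in\Lambda:\psi(\mu)\le\nu\}$ that contains $\mu^*$.

**Theorem 2** *Assume (1), the Slater condition and Property J. For $\nu>\nu^*$, we have $v(\mathrm P)>\nu$ if and only if*

$$
B(\nu)\text{ is bounded},\qquad B(\nu)\subset\operatorname{int}\Lambda,\qquad \psi\ge\nu^*\text{ on }B(\nu). \tag{4}
$$

*Hence $v(\mathrm P)$ is the supremum of the numbers $\nu>\nu^*$ that satisfy (4).*

The first corollary bounds the gap using only the dual solution.

**Corollary 1** *Under the assumptions of Theorem 2, suppose that $\alpha$ has a neighbor $\beta$. Then (P) is feasible, and*

$$
0<v(\mathrm P)-\nu^*\le\max_{w\in W_{\{\alpha,\beta\}}}Z(\mu^*)^+\bullet(C-wC).
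$$

For the second, let $M$ consist of the real symmetric ($m=2$) or Hermitian ($m=3$) matrices with eigenvalues $c_1\ge\dots\ge c_n$. Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $Q(\mu)$. Here $\alpha=e_j-e_{j+1}$ with $c_j>c_{j+1}$. Condition 2 says that $\lambda_j=\lambda_{j+1}$ has multiplicity exactly two at $\mu^*$, and

$$
\psi(\mu)=\sum_ic_i\lambda_i+(c_j-c_{j+1})(\lambda_{j+1}-\lambda_j)-\mu^T\delta. \tag{5}
$$

**Corollary 2** *For these sets $M$, under the assumptions of Theorem 2,*

$$
v(\mathrm P)=\min_{\|\theta\|=1}\ \sup\{\psi(\mu^*+s\theta):s\ge0,\ \mu^*+s\theta\in\Lambda\}.
$$

### 3.1 The proof of Theorem 1

A feasible point $X$ of (SP) is optimal exactly when $X\in\operatorname{conv}F$ and $\mu^{*T}g(X)=0$. Let $\hat X$ be such a point. Since $M$ is compact, (SP) is tight exactly when some such point lies in $F$.

**Case 1** $\mu_j^*=0$ for an inequality constraint $j$.

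Condition 1 fails. By Lemma 3, there are $X\in F$ and $t\ge0$ with $g(X)=g(\hat X)-te_j$. This point is feasible and satisfies $\mu^{*T}g(X)=0$. Hence (SP) is tight.

**Case 2** Condition 1 holds.

Feasibility and complementarity together now mean $g(X)=0$. Thus $0=g(\hat X)\in\operatorname{conv}g(F)$, and (SP) is tight if and only if $0\in g(F)$. By Lemmas 3 and 1, $0\notin g(F)$ if and only if Conditions 2 and 3 hold for some $\alpha$ with $\alpha\bullet C>0$. The bijectivity of $G$ forces $d_\alpha=m-1$.

Finally, Property J implies $0\in\operatorname{int}\operatorname{conv}g(F)$. For $\mu\ne\mu^*$, we can then choose $X\in F$ with $(\mu-\mu^*)^Tg(X)<0$. This gives

$$
\varphi(\mu)\le L(X,\mu)=\nu^*+(\mu-\mu^*)^Tg(X)<\nu^*, \tag{6}
$$

which proves uniqueness. □

### 3.2 The proof of Theorem 2

Write $B=B(\nu)$ and $S=S_\alpha(C)$. Enclosing refers to the map $g$.

**Necessity of (4).** Assume $v(\mathrm P)>\nu$, and consider the closed set

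$$
\mathcal T=\{(\mu,k)\in B\times K:Z(\mu)=kZ(\mu)^+\}.
$$

On $S$, the function $X\mapsto Z(\mu)^+\bullet X$ is minimal at $s_\alpha C$. Therefore

$$
\max_{X\in kS}L(X,\mu)=\psi(\mu)\le\nu\qquad\text{for }(\mu,k)\in\mathcal T. \tag{7}
$$

A zero of $g$ on $kS$ would be feasible with $f\le\nu$, so there is none. By Lemma 1, the set $\mathcal T_1$ of pairs for which $kS$ encloses $0$ is open and closed in $\mathcal T$.

For fixed $\mu$, the admissible $k$ form a coset of $K_{I'}K_0$ for some $I'\subset\Delta$, by (F4). Since $K_{I'}$ is connected and $K_0S=S$, either all of these pairs lie in $\mathcal T_1$ or none does. As $K$ is compact, $\mathcal T_1$ and $\mathcal T\setminus\mathcal T_1$ thus project onto disjoint closed sets covering $B$. The first contains $\mu^*$, by Condition 3. Since $B$ is connected, $\mathcal T_1=\mathcal T$.

So for each $(\mu,k)\in\mathcal T$, the origin lies strictly inside the ellipsoid $g(kS)$. The three parts of (4) now follow from (7).

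- Some $\hat X\in\operatorname{conv}kS$ has $g(\hat X)=0$. Hence $\nu^*\le f(\hat X)=L(\hat X,\mu)\le\psi(\mu)$.
- Suppose $\mu_j=0$ for an inequality constraint $j$. Some $X\in kS$ has $g(X)=-te_j$ with $t>0$. It is feasible, and $f(X)=L(X,\mu)\le\nu$, a contradiction.
- For $\mu\ne0$, some $X\in kS$ has $g(X)=t\mu/\|\mu\|$ with $t>0$. Then $f(X)+t\|\mu\|\le\nu$. If $B$ were unbounded, these points would accumulate at a point of $M$ with $g=0$ and $f\le\nu$, again a contradiction.

**Sufficiency of (4).** Assume (4), and suppose that $\bar X$ is feasible for (P) with $f(\bar X)\le\nu$. We construct a homology class that is both nonzero and zero. All homology has coefficients in $\mathbb Z_2$. Note that $m-1=d_\alpha\ge1$. Put

$$
U=\{A\in V:\alpha\bullet A^+>0\}.
$$

*Step 1: a cycle around $B$.* On $B\setminus\{\mu^*\}$ we have $\psi\ge\nu^*>\varphi$ by (6), so $Z(\mu)\in U$ there. Also $B$ contains a neighborhood of $\mu^*$. Hence

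$$
O=\{\mu\in\operatorname{int}\Lambda:Z(\mu)\in U\}\cup\{\mu^*\}
$$

is an open set containing the compact set $B$.

A compact linear group is algebraic, so $\psi$ is semialgebraic. The closed set $N=\{\mu\in\Lambda:\psi(\mu)\le\nu\}$ therefore has finitely many components, and $N\setminus B$ is closed.

Take a cubical grid with $\mu^*$ at the center of a cube, and let $\Omega$ be the union of the closed cubes that meet $B$. If the grid is fine enough, then $\Omega\subset O$ and $\Omega\cap N=B$. The boundary of the sum of these cubes is an $(m-1)$-cycle $\Gamma$ that misses $B$, so $\psi>\nu$ on $\Gamma$. In $\Omega\setminus\{\mu^*\}$, the cycle $\Gamma$ is homologous to every small sphere about $\mu^*$.

*Step 2: its image is nonzero.* Choose $\omega\in\mathfrak a_+$ with $\alpha\bullet\omega>0$ and orthogonal to the other simple roots. By (F3) and (F4), each $A\in U$ has a unique maximizer $\pi(A)$ on $K\omega$. Uniqueness and compactness make $\pi:U\to K\omega$ continuous. By Condition 2, the maximizers of $Z(\mu^*)$ on $K\omega$ form the $(m-1)$-sphere $S'=k^*S_\alpha(\omega)$. It lies in a translate of $E$. Denote its center by $Y_0$ and its radius by $r'$.

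For a unit vector $\theta$, the unique minimizer of $\theta^Tg$ on $S'$ is

$$
\eta(\theta)=Y_0-r'\,G^T\theta/\|G^T\theta\|.
$$

Since $G$ is bijective, $\eta$ is a homeomorphism of the unit sphere onto $S'$.

Let $Y=\pi(Z(\mu^*+\varepsilon\theta))$ for small $\varepsilon>0$. Comparing $Y$ with any $Y'\in S'$ gives

$$
0\le Z(\mu^*)\bullet(Y'-Y)\le\varepsilon\,\theta^T\big(g(Y')-g(Y)\big).
$$

Thus, as $\varepsilon\to0$ and $\theta\to\theta_0$, every limit point of $Y$ lies in $S'$ and minimizes $\theta_0^Tg$ there. It follows that $\pi(Z(\mu^*+\varepsilon\theta))\to\eta(\theta)$ uniformly in $\theta$. Uniformly close maps into a compact manifold are homotopic. By Step 1 and (F6),

$$
(\pi\circ Z)_*[\Gamma]=[S']\ne0\quad\text{in }H_{m-1}(K\omega). \tag{8}
$$

*Step 3: its image is zero.* Let $\mu$ lie on $\Gamma$, and write $Z=Z(\mu)$. Then $L(\bar X,\mu)\le f(\bar X)\le\nu<\psi(\mu)$, so $Z\bullet\bar X>Z^+\bullet s_\alpha C$. For $t\ge0$ put $A=Z+t\bar X$. Using (F1) and $\|\bar X\|=\|C\|$, we obtain

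$$
A^+\bullet s_\alpha C\le Z^+\bullet s_\alpha C+t\|C\|^2<A\bullet\bar X\le A^+\bullet C .
$$

Since $C-s_\alpha C$ is a positive multiple of $\alpha$, this shows $A\in U$. The set $U$ is invariant under positive scaling and contains $\bar X$. Consequently

$$
(\mu,\tau)\mapsto\pi\big((1-\tau)Z(\mu)+\tau\bar X\big),\qquad 0\le\tau\le1,
$$

is a homotopy on $\Gamma$ from $\pi\circ Z$ to a constant map. This contradicts (8).

The final assertion follows from the equivalence, because $v(\mathrm P)>\nu^*$ by Theorem 1. □

### 3.3 The proofs of the corollaries

**Proof of Corollary 1** By Condition 3, $0\in g(\operatorname{conv}k^*S_\alpha(C))$. Apply Lemma 2(a) to $g\circ k^*$ in the subsystem $\{\alpha,\beta\}$. It gives $Y\in K_{\{\alpha,\beta\}}C$ with $g(k^*Y)=0$. Thus $k^*Y$ is feasible, and

$$
f(k^*Y)=L(k^*Y,\mu^*)=\nu^*+Z(\mu^*)^+\bullet(C-Y).
$$

By (F1) for the subsystem, the maximum of the last term over $K_{\{\alpha,\beta\}}C$ is attained in $W_{\{\alpha,\beta\}}C$. □

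**Proof of Corollary 2** Suppose that the supremum is smaller than $v(\mathrm P)$ for some $\theta$. Then the part of that ray in $\Lambda$ lies in $B(\nu)$ for some $\nu\in(\nu^*,v(\mathrm P))$. It is unbounded or reaches $\partial\Lambda$, contradicting Theorem 2. It remains to find, when (P) is feasible, a direction whose supremum is at most $v(\mathrm P)$.

Write an optimal solution as $X=c_nI+\sum_{i<n}(c_i-c_{i+1})P_i$, where $P_i$ is an orthogonal projector of rank $i$. Let $y_1,\dots,y_n$ be orthonormal eigenvectors of $D=Q(\mu^*)-\lambda_j(Q(\mu^*))I$, in increasing order of the eigenvalues. By counting dimensions, there are unit vectors

$$
x\in\operatorname{Range}(P_j)\cap\operatorname{span}(y_j,\dots,y_n),\qquad
u\in\operatorname{Null}(P_j)\cap\operatorname{span}(y_1,\dots,y_{j+1}).
$$

Since $Dy_j=Dy_{j+1}=0$, we have $u^HDx=0$ and $u^HDu\le0\le x^HDx$.

Put $Q_\theta=\sum_i\theta_iQ_i$. The condition $u^HQ_\theta x=0$ consists of $m-1$ real linear equations, so it has a unit solution $\theta$. Choose its sign so that $u^HQ_\theta u\le x^HQ_\theta x$.

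Let $\mu=\mu^*+s\theta\in\Lambda$ with $s\ge0$, and let $Q=Q(\mu)$. By construction, $x$ maximizes $z^HQz$ over the unit vectors $z\in\operatorname{span}(x,u)$. Hence $P_j$ maximizes $Q\bullet P$ over the corresponding projectors $P=P_j-xx^H+zz^H$. Their ranges cover a subspace of dimension $j+1$. One of these ranges therefore contains a unit vector $y$ orthogonal to the first $j$ eigenvectors of $Q$. For that projector, Ky Fan's inequality gives

$$
Q\bullet P_j\ge Q\bullet(P-yy^H)+y^HQy\ge\lambda_1+\dots+\lambda_{j-1}+\lambda_{j+1}.
$$

For $i\ne j$ it gives $Q\bullet P_i\ge\lambda_1+\dots+\lambda_i$. Summing and using (5), we get $\psi(\mu)\le L(X,\mu)\le v(\mathrm P)$. □

## 4 Examples

We begin with the problem of [16].

**Example 1** Let $c=(1,0,\dots,0)$, with two real inequalities and $\delta=0$. Condition 2 says that the slack matrix $Q(\mu^*)-\nu^*I$ has rank $n-2$. Condition 3 says that exactly one symmetric matrix of trace one supported on its null space satisfies $g=0$, and that this matrix is positive semidefinite of rank two. This is Property J of [16].

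Here $\psi(\mu)=\lambda_2(Q(\mu))$. Under the Slater condition and Property J, for $n\ge3$, the corollaries give

$$
v(\mathrm P)=\min_{\|\theta\|=1}\ \sup_{s\ge0,\ \mu^*+s\theta\ge0}\lambda_2\big(Q(\mu^*+s\theta)\big)\ \le\ \lambda_3\big(Q(\mu^*)\big). \tag{9}
$$

For instance, let $t>7/4$ and minimize $\frac52x_1^2+2x_1x_2+x_2^2+tx_3^2$ on the unit sphere subject to $-2x_1x_2\le0$ and $-x_1^2+x_2^2\le0$. With $\mu^*=(1,\frac34)$, the eigenvalues of $Q(\mu)$ are $\frac74\pm\|\mu-\mu^*\|$ and $t$. Thus $\nu^*=\frac74$, and Property J holds. The distance from $\mu^*$ to $\partial\Lambda$ is $\frac34$, so (9) gives $v(\mathrm P)=\min\{t,\frac52\}$.

For $t=3$, this is the value computed in [16, Example 2]. For $t\le\frac52$, the upper bound in (9) is attained.

The next example shows why Condition 3 must involve all of $F_0$.

**Example 2** Let $M$ consist of the real symmetric matrices with eigenvalues $4,1,0,-1$. For $|a|<4$, consider

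$$
\min\{X_{33}+X_{44}:\ X_{11}-X_{22}+X_{33}-X_{44}=a,\ \ 2X_{12}+2X_{34}=0,\ \ X\in M\}.
$$

The minimizers of the objective on $M$ are block diagonal, with blocks of spectra $\{4,1\}$ and $\{0,-1\}$. They form a product $F$ of two circles. The linear part of $g$ maps these to circles of radii $3$ and $1$, so $g(F)$ is the annulus with center $(-a,0)$ and radii $2$ and $4$. Hence the Slater condition holds, $\mu^*=0$ and $\nu^*=-1$.

For $\alpha=e_1-e_2$, Conditions 1 and 2 hold and $G$ is bijective, whatever the value of $a$. The inequality in Condition 3 is $|a|+1<3$. No other root gives Property J. So (SP) is tight for $2\le|a|<4$ and has a gap for $|a|<2$, although $Q(\mu^*)$ is the same in both cases.

With $s=\|\mu\|$, the eigenvalues of $Q(\mu)$ are $\pm s$ and $1\pm s$. By (5),

$$
\psi(\mu)=\min\{2s-1,\ 3-6s\}-a\mu_1 .
$$

For $|a|<2$, the maximum on every ray is at $s=\frac12$. Corollary 2 gives $v(\mathrm P)=-|a|/2$.

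**Example 3** Let $M$ be the Stiefel manifold with $n>p$, and let $m=n-p+1$. This is one constraint more than the exactness theorem of [18] allows. Let $\sigma_1\ge\dots\ge\sigma_p$ be the singular values of $Q(\mu)$. The relevant root is $\alpha=e_p$, and $\psi=\varphi+2\sigma_p$.

Condition 2 says that $Q(\mu^*)$ has rank $p-1$. Write its singular value decomposition as $\sum_{i<p}\sigma_iu_iv_i^T$. Let $v$ be a unit vector in its null space, and let the columns of $N$ be an orthonormal basis of $\{u_1,\dots,u_{p-1}\}^\perp$. Then

$$
F=\{X_0+Nzv^T:\|z\|=1\},\qquad X_0=-\sum_{i<p}u_iv_i^T .
$$

Let $G$ be the $m\times m$ matrix with rows $(N^TQ_iv)^T$. Under the Slater condition, there is a gap if and only if all inequality multipliers are positive, $Q(\mu^*)$ has rank $p-1$, $G$ is nonsingular, and $\|G^{-1}g(X_0)\|<1$.

For instance, [18, Example 4.5] minimizes $X_{32}$ subject to $X_{11}=X_{21}=0$, with $n=3$ and $p=2$. Here $\mu^*=0$, $G=I$ and $g(X_0)=0$, so Property J holds. We have $\nu^*=-1$ and $\psi(\mu)=-\big|1-\|\mu\|\big|$. Thus (4) holds exactly for $-1<\nu<0$, and $v(\mathrm P)=0$.

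Finally, the bound (1) cannot be raised by one in general.

**Example 4** On the unit sphere of $\mathbb R^4$, minimize $x_4^2$ subject to the three equations

$$
x_ix_j+\tfrac1{10}(x_1^2+x_2^2+x_3^2)=0,\qquad 1\le i<j\le3 .
$$

The three numbers $x_ix_j$ cannot all be negative, since their product is a square. So $x=\pm e_4$ and $v(\mathrm P)=1$.

The $3\times3$ matrix with diagonal entries $\frac13$ and off-diagonal entries $-\frac1{10}$ is positive definite. Bordering it with zeros shows that $v(\mathrm{SP})=0$. Averaging with $e_4e_4^T$ gives a positive definite feasible matrix. As $Q_1,Q_2,Q_3$ are linearly independent, the Slater condition holds. There is thus a gap, although Property J fails because every $d_\alpha$ equals $1\ne m-1$.

## 5 Concluding remarks

With at most $d(M)+1$ constraints, a duality gap over a real flag manifold has only one cause. The minimizers of the Lagrangian have a sphere factor whose image surrounds the origin for every choice of the other factors. Following this sphere as the multipliers vary determines $v(\mathrm P)$. For the problem of [16], formula (9) gives both the exact value and a sharp estimate of the gap.

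We make no claim about running time. On the sphere, polynomial-time approximate solution of (P) is already available by other methods [5]. It would be interesting to turn Theorem 2 into an efficient algorithm for general orbits when $m$ is fixed.
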